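\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}
\newcommand{\bJ}{{\bm J}}
\newcommand{\bB}{{\bm B}}
\newcommand{\bxi}{{\bm\xi}}
\newcommand{\bv}{{\bm v}}
\newcommand{\ba}{{\bm a}}
\newcommand{\bfe}{{\bm e}}
\newcommand{\bfm}{{\bm m}}
\newcommand{\bX}{{\bm X}}
\newcommand{\G}{{\cal G}}
\newcommand{\A}{{\cal A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\bf Learning with Restricted Training Sets:\\
A Short Proof of the Coolen--Saad Equations\\
under Closure and Replica Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Coolen and Saad found closed equations for on-line and batch learning in a
perceptron with $N$ binary inputs and $p=\alpha N$ examples. They assumed
closure, self-averaging and replica symmetry, and evaluated a Green's function
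by the replica method. We give a short proof that these assumptions imply their
equations, for every $\alpha$, every learning rate and every bounded, almost
everywhere continuous learning rule. To make the assumptions precise we give the
formal $\delta$-functions that constrain the field distribution a smooth profile,
of width large compared with $1/N$, and we read replica symmetry as concentration
of the order parameters. The Green's function then follows by removing one
example and integrating by parts. The assumptions themselves are not proved.
\end{abstract}

\begin{center}{\small PACS: 87.10.+e, 02.50.-r, 05.20.-y}\end{center}
{\small\tableofcontents}

\section{Introduction}

A large perceptron that sees each example only once is described by two numbers:
the squared length $Q$ of its weight vector and its overlap $R$ with the teacher.
When the examples come from a fixed set of size $p=\alpha N$, the weights become
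correlated with that set and the student's fields cease to be Gaussian. Coolen
and Saad \cite{CS} therefore added the joint distribution $P[x,y]$ of student and
teacher fields to the observables. Their main result is a closed system of
equations for $\{Q,R,P\}$. It is conditional on three assumptions:
\begin{itemize}
\item {\em Closure.} The one term in the exact laws that is not a function of
$\{Q,R,P\}$, a Green's function $\A$, may be averaged over all weight vectors with
the current values of these observables (the `sub-shell').
\item {\em Self-averaging.} It may also be averaged over training sets.
\item {\em Replica symmetry.} The overlap of two vectors from the sub-shell takes
a single value, and so does the order parameter conjugate to $P$.
\end{itemize}

The derivation in \cite{CS} begins with a Fokker--Planck expansion for general
observables. It continues with a calculation of some ten pages, involving $n$
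replicas, a functional saddle-point integration and a formal limit $n\to0$. This
calculation gives $\A$, and is also needed to discard two further kernels
${\cal B}$ and ${\cal C}$. The earlier account \cite{CS98} also uses replicas, and
we know of no derivation that avoids them. Generating functionals \cite{HC}, the
dynamical cavity method \cite{WLL} and rigorous dynamical mean-field theory
\cite{CCM,FW} need no closure assumption, but lead to different equations, with
two-time order parameters.

Here we replace the derivation by two observations. First, ${\cal B}$ and
${\cal C}$ vanish for all weight vectors at once, because of two bounds on matrix
norms. Second, $\A$ is {\em linear} in the projection of one question on a vector
built from the other questions. One integration by parts therefore expresses it
through three overlaps of that vector, each of which is an average over a single
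question. The equation for the spin-glass order parameter comes from the
divergence theorem on a sphere. No free energy is computed, and at most two copies
of the system are used.

The tools are old. Removing one example from a perceptron is M\'ezard's cavity
method \cite{Mezard}, developed rigorously by Talagrand \cite{Talagrand}. The
two-copy argument that makes the cavity field Gaussian goes back to Hoeffding
\cite{Hoeffding}; the closest version, for non-zero overlap and Gaussian inputs, is
that of Wee and Tatikonda \cite{WT}. Approximate integration by parts for
non-Gaussian variables is also standard \cite{CH}. Our contribution is the use of
these tools to obtain the equations of \cite{CS}. Apart from textbook probability
and calculus, the proof quotes only the usual bound on the norm of a random sign
matrix.

Section 2 derives the exact laws and states the assumptions precisely. This
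requires a regularization of the sub-shell, which in \cite{CS} is a formal product
of $\delta$-functions. Section 3 states the theorem, treats the functional
saddle-point equation and checks the case $\alpha\to\infty$. The Green's function
is calculated in the Appendix.

\section{From the Learning Rule to Macroscopic Laws}

\subsection{Definitions}

The questions $\bxi^1,\dots,\bxi^p$ are independent and uniform on $\{-1,1\}^N$,
with $p=\alpha N$, and $\E$ is the average over them. The teacher $\bB$ is
non-random, with $\bB^2=1$ and $\max_i|B_i|\to0$. A student $\bJ$ has fields
$x_\mu=\bJ\cdot\bxi^\mu$, and the teacher has fields $y_\mu=\bB\cdot\bxi^\mu$. For
a function $f(x,y)$ we write $f_\mu=f(x_\mu,y_\mu)$ and
$f'=\partial f/\partial x$, and we put
\begin{equation}
P_\bJ(f)=\frac1p\sum_\mu f_\mu,\qquad
\bv_f=\frac1p\sum_\mu\bxi^\mu f_\mu,\qquad
A_\bJ(f,g)=\frac1{p^2}\sum_{\mu\ne\nu}(\bxi^\mu\cdot\bxi^\nu)f_\mu g_\nu .
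\label{defs}
\end{equation}
Thus $P_\bJ$ is the joint field distribution, and $A_\bJ$ is the unaveraged Green's
function, integrated against $f$ and $g$. We call a function {\em smooth} if it and
each of its derivatives are bounded. We call it {\em admissible} if it is bounded,
measurable, and continuous outside a set of zero area. The letter $c$ denotes
constants independent of $N$.

Updates occur at the times of a Poisson process of rate $N$, starting from
$|\bJ_0|\le c$:
\begin{equation}
\text{on-line:}\quad\bJ\to\bJ+\frac\eta N\bxi^\nu\G_\nu
\quad(\nu\text{ drawn uniformly}),\qquad\quad
\text{batch:}\quad\bJ\to\bJ+\frac\eta N\bv_\G .
\end{equation}
The rule $\G(x,y)$ is any admissible function. Only boundedness is stated in
\cite{CS}, but some continuity is unavoidable. The $y_\mu$ take countably many
values, so a change of $\G$ on a null set could otherwise alter the process without
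altering the limiting equations.

\subsection{Properties of a Random Training Set}

Let $C_{\mu\nu}=\bxi^\mu\cdot\bxi^\nu/N$. Let $K_{\mu\nu}=NC_{\mu\nu}^2-1$ for
$\mu\neq\nu$, and $K_{\mu\mu}=0$. We claim that, with probability tending to one,
\begin{equation}
\|C\|\le c,\qquad \max_{\mu\ne\nu}|C_{\mu\nu}|\le N^{-2/5},\qquad \|K\|\le p^{4/5},
\label{typical}
\end{equation}
where $\|\cdot\|$ is the operator norm. A $p\times N$ matrix of independent random
signs has norm at most $c(\sqrt p+\sqrt N+t)$ with probability at least
$1-2e^{-t^2}$ \cite[Theorem 4.4.5]{Vershynin}. This gives the first bound, and also
$\E\|C\|\le c$. The second follows from Hoeffding's inequality
${\rm Prob}(\sqrt N|C_{12}|>t)\le2e^{-t^2/2}$, which also gives $\E K_{12}^4\le c$.

For the third bound we expand $\E\,{\rm Tr}K^4$. The terms with a repeated label
contribute $O(p^3)$, by H\"older's inequality. For $\mu\ne\nu$ we have
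$K_{\mu\nu}=\frac2N\sum_{i<j}(\xi^\mu_i\xi^\mu_j)(\xi^\nu_i\xi^\nu_j)$, and the
products $\xi_i\xi_j$ are orthonormal. Each term with four different labels
therefore equals $(2/N)^4\binom N2$. Hence $\E\|K\|^4=O(p^3)$, and Markov's
inequality completes the proof.

We will also use that, for all numbers $b_\mu$ and all vectors $\ba$,
\begin{equation}
\Big|\frac1p\sum_\mu b_\mu\bxi^\mu\Big|^2\le\frac{\|C\|}\alpha\max_\mu b_\mu^2,
\qquad\quad
\frac1p\sum_\mu(\ba\cdot\bxi^\mu)^2\le\frac{\|C\|}\alpha\,\ba^2 .
\label{norms}
\end{equation}

\subsection{Derivation of the Exact Laws}

Fix a training set obeying (\ref{typical}). The {\em flow} of an observable
$\Omega(\bJ)$ is $N$ times the mean of its change in one update. Its
{\em diffusion} is $N$ times the mean square of that change. Let $\varphi$ be smooth.

\subsubsection*{On-Line Learning}

If question $\nu$ is drawn, $P_\bJ(\varphi)$ changes by
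\[
d_\nu=\frac1p\sum_\mu\big[\varphi(x_\mu+\eta C_{\mu\nu}\G_\nu,y_\mu)-\varphi_\mu\big].
\]
We keep the term $\mu=\nu$, in which $C_{\nu\nu}=1$, and expand the others to second
order, writing $NC_{\mu\nu}^2=1+K_{\mu\nu}$. The flow $\frac Np\sum_\nu d_\nu$ becomes
\begin{equation}
\frac1\alpha P_\bJ\big(\varphi(x+\eta\G,y)-\varphi\big)+\eta A_\bJ(\varphi',\G)
+\frac{\eta^2}2P_\bJ(\varphi'')P_\bJ(\G^2)+O(N^{-1/5}).
\label{flowonl}
\end{equation}
Indeed, the error is at most $c(1+\|K\|)/p+cN\max_{\mu\ne\nu}|C_{\mu\nu}|^3$, whatever
$\bJ$ may be. Expanding only to first order gives
$|d_\nu|\le\frac cp\big(|\sum_\mu C_{\nu\mu}\varphi'_\mu|+\|C\|^2\big)$, so the
diffusion $\frac Np\sum_\nu d_\nu^2$ is $O(1/N)$.

The observables $\bJ^2$ and $\bJ\cdot\bB$ change by
$(2\eta x_\nu\G_\nu+\eta^2\G_\nu^2)/N$ and $\eta y_\nu\G_\nu/N$. Their flows are
\begin{equation}
2\eta P_\bJ(x\G)+\eta^2P_\bJ(\G^2)\qquad\text{and}\qquad\eta P_\bJ(y\G),
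\label{flowQR}
\end{equation}
and by (\ref{norms}) their diffusions are at most $c(1+\bJ^2)/N$.

\subsubsection*{Batch Learning}

By (\ref{norms}) a step has length $O(1/N)$, and it changes $P_\bJ(\varphi)$ by
$\frac\eta N\bv_{\varphi'}\cdot\bv_\G+O(N^{-2})$. Separating the diagonal terms in
this inner product gives the flow
\begin{equation}
\frac\eta\alpha P_\bJ(\varphi'\G)+\eta A_\bJ(\varphi',\G)+O(1/N).
\label{flowbat}
\end{equation}
In (\ref{flowQR}) the $\eta^2$ term is replaced by $O(1/N)$. All three diffusions are
again at most $c(1+\bJ^2)/N$.

\medskip
In both cases the flow of $\bJ^2$ is at most $c(1+\bJ^2)$. By Gronwall's inequality
the mean of $\bJ_t^2$ is then bounded on finite time intervals. For each of our
observables it follows that
\begin{equation}
\Omega(\bJ_t)-\Omega(\bJ_0)-\int_0^t\!d\tau\ \text{flow}(\bJ_\tau)\ \to\ 0
\quad\text{in mean square},
\label{dynkin}
\end{equation}
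because the left-hand side is a martingale whose variance is the mean time integral
of the diffusion. No closure assumption has been used so far. The kernels ${\cal B}$
and ${\cal C}$ of \cite{CS} are the terms that we bounded by means of $\|K\|$ and
$\|C\|$.

\subsection{Closure and Replica Symmetry}

Only $A_\bJ$ prevents these laws from closing. In \cite{CS} it is averaged over the
sphere
\[
\Sigma=\{\bJ:\ \bJ^2=Q,\ \bJ\cdot\bB=R\},\qquad Q>R^2,
\]
with a weight $\prod_{xy}\delta[P[x,y]-P_\bJ[x,y]]$. The number of factors is sent to
infinity after $N$. Since $P_\bJ$ is itself a sum of $\delta$-functions, this weight
needs a definition. We keep the order of limits and give the constraints a smooth
profile.

An {\em ensemble} is the probability measure on $\Sigma$ with density proportional to
\begin{equation}
w(\bJ)=\exp\big\{pF_N\big(P_\bJ(\psi)\big)\big\}.
\label{weight}
\end{equation}
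Here $\psi:\mathbb R^2\to\mathbb R^k$ is any finite list of smooth functions. The
non-random $F_N:\mathbb R^k\to\mathbb R$ are any $C^2$ functions whose first
derivatives are $O(1)$ and whose second derivatives are $o(N)$, uniformly on bounded
sets. Vectors with equal values of the observables have exactly equal weight, as
equipartitioning requires.

For example, $F_N(S)=-\kappa|S-S_0|^2$ gives a Gaussian $\delta$-function of width
of order $N^{-1/2}$. The choice $F_N(S)=-\kappa(\delta_N^2+|S-S_0|^2)^{1/2}$, with
$1/N\ll\delta_N\le1$, gives width $(\delta_N/N)^{1/2}$. So the width need only be
large compared with $1/N$, the contribution of a single question.

Let $\bJ$ and $\tilde\bJ$ be drawn independently from an ensemble, with the same
training set. We call the ensemble {\em replica symmetric, with parameters} $(P,q)$,
if there are non-random $P$, $q<1$ and $\lambda$ such that, in probability,
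\begin{equation}
P_\bJ\to P\ \text{weakly},\qquad\max_i|J_i|\to0,\qquad
\bJ\cdot\tilde\bJ\to qQ,\qquad\nabla F_N(P_\bJ(\psi))\to\lambda .
\label{RS}
\end{equation}
The first condition says which sub-shell is described. The second weakens the scaling
$J_i=O(N^{-1/2})$ assumed in \cite{CS}. The last two express the ansatz
$q_{\alpha\beta}=q$, $\hat P_\alpha=i\chi$ made there. If $F_N$ does not depend on
$N$, the fourth follows from the first. The assumptions of \cite{CS} now read as
follows.

\begin{enumerate}
\item {\em Replica symmetry of the state $(Q,R,P)$.} Here $Q>R^2$, and $P$ is a
density with finite second moments and standard Gaussian $y$-marginal. There are
replica symmetric ensembles on $\Sigma$, with parameters $(P_j,q_j)$, such that as
$j\to\infty$
\begin{equation}
P_j[\,\cdot\,|y]\to P[\,\cdot\,|y]\ \text{weakly for almost all }y,\qquad
\int\! x^2dP_j\to\int\! x^2dP,\qquad q_j\to q<1 .
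\label{refine}
\end{equation}
The number of constraints may grow with $j$; a constant sequence is also allowed.
\item {\em Closure and self-averaging at time $t$.} The observables $\bJ_t^2$,
$\bJ_t\cdot\bB$ and $P_{\bJ_t}$ converge in probability to such a state, which is
non-random. For smooth $f$, $A_{\bJ_t}(f,\G)$ converges in probability to $\A(f,\G)$,
where
\begin{equation}
\A(f,g)=\lim_{j\to\infty}\lim_{N\to\infty}\E\av{A_\bJ(f,g)}_{\text{ensemble }j}\,.
\label{defA}
\end{equation}
\end{enumerate}
That the limits in (\ref{defA}) exist is part of what we prove.

\section{The Closed Theory and Its Properties}

\subsection{Summary of Results}

Let $\av{\cdots}$ be the average over $P$, let $Dz=(2\pi)^{-1/2}e^{-z^2/2}dz$, and put
\[
u=x-Ry,\qquad r=qQ-R^2,\qquad s=Q(1-q),\qquad b=\sqrt r/s .
\]
Thus $r+s=Q-R^2$. We will see that $r\ge0$; the value $r=0$ is allowed. Given
probability densities $M[x|y]$, define
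\begin{equation}
\av f_\star=\frac{\int\!dx\,M[x|y]e^{bxz}f(x,y)}{\int\!dx\,M[x|y]e^{bxz}},\qquad
\Phi[X,y]=\frac1{sP[X|y]}\int\!Dz\,\av{X-x}_\star\av{\delta[X-x]}_\star .
\label{star}
\end{equation}
The definition of $\Phi$ is equivalent to
\begin{equation}
s\av{\Phi f}=\int\!DyDz\,\big[\av{xf}_\star-\av x_\star\av f_\star\big].
\label{Phi}
\end{equation}
Finally, let $U=\av{\Phi\G}$, $V=\av{x\G}$, $W=\av{y\G}$ and $Z=\av{\G^2}$.

\medskip\noindent
{\bf Theorem} (the equations of Coolen and Saad). {\em Let $0<\alpha<\infty$, and let
$\G$ be admissible.

\smallskip\noindent
(a) Under Assumption 1 there are densities $M[x|y]$ which, together with $q$, solve
\begin{gather}
P[X|y]=\int\!Dz\,\av{\delta[X-x]}_\star,\label{spM}\\
\av{u^2}+r\Big(1-\frac1\alpha\Big)=\frac{2r+s}s\int\!DyDz\,
\big[\av{x^2}_\star-\av x_\star^2\big].\label{spq}
\end{gather}
For smooth $f$ and admissible $g$ the Green's function (\ref{defA}) exists and equals
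\begin{equation}
\A(f,g)=\av{yf}\av{yg}+\av{uf}\av{\Phi g}+\av{\Phi f}\av{ug}
-(Q-R^2)\av{\Phi f}\av{\Phi g}.
\label{green}
\end{equation}
(b) If Assumptions 1 and 2 hold at all times in $[0,T]$, then on that interval on-line
learning obeys
\begin{equation}
\frac{dQ}{dt}=2\eta V+\eta^2Z,\qquad\qquad\frac{dR}{dt}=\eta W,
\label{lawQR}
\end{equation}
\begin{align}
\frac\partial{\partial t}P[x|y]={}&\frac1\alpha\int\!d\tilde x\,P[\tilde x|y]
\big\{\delta[x-\tilde x-\eta\G(\tilde x,y)]-\delta[x-\tilde x]\big\}
+\frac{\eta^2Z}2\frac{\partial^2}{\partial x^2}P[x|y]\nonumber\\
&-\eta\frac\partial{\partial x}\Big\{P[x|y]
\Big(Wy+Uu+\big[V-RW-(Q-R^2)U\big]\Phi[x,y]\Big)\Big\}.
\label{lawP}
\end{align}
For batch learning the terms containing $Z$ are absent, and the first term of
(\ref{lawP}) is replaced by $-\frac\eta\alpha\frac\partial{\partial x}\{P[x|y]\G\}$.
The laws hold after integration over time and against smooth functions of $(x,y)$.}

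\medskip
Part (a) is proved in the Appendix. To deduce (b), let $N\to\infty$ in
(\ref{dynkin}). At each time, the averages over $P_\bJ$ in
(\ref{flowonl})--(\ref{flowbat}) converge in probability to averages over $P$. This
holds because their integrands are continuous $P$-almost everywhere and grow at most
linearly, while (\ref{norms}) controls the second moments. The flows are bounded by
$c(1+|\bJ_t|)$, so their time integrals converge too. Finally, by Assumption 2 and
(\ref{green}), $A_{\bJ_t}(\varphi',\G)$ tends to
\[
\big\langle\varphi'\,\big(Wy+Uu+[V-RW-(Q-R^2)U]\Phi\big)\big\rangle ,
\]
which gives the second line of (\ref{lawP}).\hfill$\square$

\subsection{Solving the Functional Saddle-Point Equation}
\label{sec:M}

For fixed $y$ and $q$, equation (\ref{spM}) is a Schr\"odinger system, and the
iteration proposed in \cite{CS} is the Fortet--Sinkhorn algorithm \cite{CGP}. General
results on its stability and convergence are known \cite{GNB,NW}. In one dimension
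the facts we need have short direct proofs.

For $b\ge0$ and a probability measure $M$ on $\mathbb R$, write
\[
M^z(dx)=\frac{e^{bxz}M(dx)}{\int e^{b\tilde xz}M(d\tilde x)},\qquad\quad
T_bM=\int\!Dz\,M^z .
\]
The notation implies that the denominators are finite. In this subsection $P$ stands
for $P[\,\cdot\,|y]$, so (\ref{spM}) reads $T_bM=P$.

\medskip\noindent
{\bf Uniqueness.} {\em The equation $T_bM=P$ has at most one solution.}

Two solutions $M$ and $\tilde M$ have the same null sets as $P$. The measures
$\pi=Dz\,M^z(dx)$ and $\tilde\pi=Dz\,\tilde M^z(dx)$ have the same marginals. Also
$d\tilde\pi/d\pi=a(x)/e(z)$, with $a=d\tilde M/dM$ and some $e>0$. Therefore
\[
0=\int(\arctan a-\arctan e)\,d(\tilde\pi-\pi)
=\int(\arctan a-\arctan e)\Big(\frac ae-1\Big)d\pi .
\]
The last integrand is positive unless $a(x)=e(z)$. So $a$ is almost everywhere
constant, and $\tilde M=M$.\hfill$\square$

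\medskip\noindent
{\bf Continuity.} {\em If $b_j\to b$ and $T_{b_j}M_j\to P$ weakly, then $T_bM=P$ has a
solution, and $M_j^z\to M^z$ weakly for every $z$.}

The tail $M_j^z(x>L)$ is non-decreasing in $z$, so it is at most
$(T_{b_j}M_j)(x>L)/\int_z^\infty\!D\tilde z$. The left tail is bounded in the same way.
Hence for each $z$ the sequence $M_j^z$ is tight. Take a subsequence along which
$M_j=M_j^0$ converges to some $M$. Testing with continuous functions of compact support
shows that, along it, every limit point of $M_j^z$ is proportional to $e^{bxz}M(dx)$.
Being a probability measure, that limit point is $M^z$. Bounded convergence gives
$T_bM=P$, and by uniqueness $M$ does not depend on the subsequence.\hfill$\square$

\medskip\noindent
{\bf Iteration.} {\em Let $P$ have a first moment, let $M_0$ have the same null sets as
$P$, and define probability densities $M_{\ell+1}\propto M_\ell P/T_bM_\ell$. Suppose,
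as in \cite{CS}, that the integrals in
\[
{\cal L}(M)=\int\!Dz\,\log\int\!dx\,Me^{bxz}-\int\!dx\,P\log\frac MP
\]
are finite along the iteration. Then $M_\ell$ converges weakly to the solution of
$T_bM=P$.}

Up to a constant, ${\cal L}$ is the Lyapunov functional of \cite{CS}. It is unchanged
by rescaling $M$, and ${\cal L}\ge0$ by Jensen's inequality. With $P_\ell=T_bM_\ell$,
\[
{\cal L}(M_{\ell+1})-{\cal L}(M_\ell)
=\int\!Dz\,\log\int\!dx\,M_\ell^z\frac P{P_\ell}-\int\!dx\,P\log\frac P{P_\ell}.
\]
Again by Jensen's inequality, the first term is at most $\log1=0$. The relative
entropies $\int dx\,P\log(P/P_\ell)$ thus have a finite sum. By Pinsker's inequality
$P_\ell\to P$, and the continuity statement applies.\hfill$\square$

\subsection{The Case of Complete Training Sets}

Put $1/\alpha=0$ in the equations, and let $P[x|y]$ be Gaussian with mean $Ry$ and
variance $Q-R^2$. Then (\ref{spM}) is solved by the Gaussian $M$ with mean $Ry$ and
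variance $s$, and both sides of (\ref{spq}) equal $2r+s$. Equation (\ref{Phi}) gives
$\av{\Phi f}=\av{f'}$, that is, $\Phi=u/(Q-R^2)$. The drift in (\ref{lawP}) reduces to
the linear function $\eta[Wy+(V-RW)u/(Q-R^2)]$. It preserves Gaussian shape, and the
mean and variance change at the rates
\[
\eta Wy=\frac d{dt}(Ry),\qquad\quad2\eta(V-RW)+\eta^2Z=\frac d{dt}(Q-R^2).
\]
So this $P$ is a solution, and (\ref{lawQR}) closes on $(Q,R)$. The same holds for
batch learning, without $Z$.

\section{Discussion}

We have derived the equations of \cite{CS} from closure, self-averaging and replica
symmetry, in the form given to these assumptions in section 2.4. The proof explains why
the Green's function has rank at most three. To leading order, a question is coupled to
the student only through its projections on the teacher, on the student, and on the
centre of the sub-shell formed without that question. The proof also shows that the
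uniform measure on $\Sigma$ matters only for (\ref{spq}). Equations (\ref{spM}) and
(\ref{green}) hold with any non-random reference measure on $\Sigma$ for which
Assumption 1 is satisfied.

Like the original result, ours is conditional. We do not determine where replica symmetry
holds, and we do not treat constraints of strictly zero width. Nor do we claim that
closure is exact for a given rule; for non-Hebbian rules it is usually regarded as an
approximation \cite{WLL}. Section 2.3 and part (a) of the theorem do not depend on
closure. They locate that approximation in a single step, the replacement of
$A_{\bJ_t}$ by its sub-shell average.

\appendix
\section{Cavity Calculation of the Green's Function}

In sections A.1--A.3 we prove part (a) for a single replica symmetric ensemble, with
parameters $(P,q)$. Section A.4 takes the limit $j\to\infty$. We put
$\chi=\lambda\cdot\psi$, a smooth function. The symbol $\epsilon$ denotes any uniformly
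bounded quantity that tends to zero in probability, or a vector whose length is such a
quantity.

\subsection{Removal of One Question}

Let $\av{\cdots}_n$ be the average over $\Sigma$ with weight $e^{pF_N(S_n)}$, where
$S_n=\frac1p\sum_{\mu\le n}\psi(x_\mu,y_\mu)$, and let $\bfm_n=\av\bJ_n$. The ensemble
itself is $n=p$. Since $pF_N(S_n)-pF_N(S_{n-1})$ is bounded, the measures with
$n=p,\,p-1,\,p-2$ have uniformly bounded densities with respect to one another.
Convergence in probability therefore means the same for all three, and (\ref{RS}) holds
for each.

Fix $n\in\{p-1,p\}$, and abbreviate $\bxi=\bxi^n$ and $\bfm=\bfm_{n-1}$. For two
independent copies $\bJ,\tilde\bJ$ put
\[
y=\bB\cdot\bxi,\qquad h=\bfm\cdot\bxi,\qquad x=\bJ\cdot\bxi,\qquad
\tilde x=\tilde\bJ\cdot\bxi .
\]
The second derivatives of $F_N$ are $o(N)$, so the mean value theorem and (\ref{RS}) give
\begin{equation}
pF_N(S_n)-pF_N(S_{n-1})=\chi(x,y)+\epsilon .
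\label{taylor}
\end{equation}

We first draw the copies from $\av{\cdots}_{n-1}$, which does not involve $\bxi$.
Averaging (\ref{RS}) gives $\bJ\cdot\bfm\to qQ$, $\bfm^2\to qQ$ and $\max_i|m_i|\to0$.
The vectors $\bB$, $\bfm-R\bB$, $\bJ-\bfm$ and $\tilde\bJ-\bfm$ are thus asymptotically
orthogonal, with squared lengths $1,r,s,s$ and vanishing components. In particular
$r\ge0$. By the central limit theorem for $\bxi$, conditionally on these vectors,
\begin{equation}
y,\quad h-Ry,\quad x-h,\quad\tilde x-h\quad
\text{become independent centred Gaussians with variances }1,r,s,s.
\label{clt}
\end{equation}
For bounded continuous $f$ let $\bar f(h,y)=\int\!Dz\,f(h+\sqrt s\,z,y)$. Writing a square
as a product over two copies, we obtain from (\ref{clt})
\begin{equation}
\E\big(\av{f(x,y)}_{n-1}-\bar f(h,y)\big)^2
=\E\big\langle[f(x,y)-\bar f(h,y)]\,[f(\tilde x,y)-\bar f(h,y)]\big\rangle_{n-1}\to0 .
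\label{twocopy}
\end{equation}

We now restore the question. By (\ref{taylor}), and (\ref{twocopy}) with $f=e^\chi$, the
density of $\av{\cdots}_n$ with respect to $\av{\cdots}_{n-1}$ is
\begin{equation}
\rho(x,h,y)+\epsilon,\qquad\quad\rho=e^{\chi(x,y)}\big/\,\overline{e^\chi}(h,y).
\label{rho}
\end{equation}
The function $\rho$ is smooth, since its denominator is smooth and bounded away from zero.
Applying (\ref{twocopy}) to $fe^\chi$ gives
\begin{equation}
\av{f(x,y)}_n=\av f_\star+\epsilon,\qquad\quad
\av f_\star=\frac{\int\!dx\,e^{\chi(x,y)-(x-h)^2/2s}f(x,y)}
{\int\!dx\,e^{\chi(x,y)-(x-h)^2/2s}} .
\label{local}
\end{equation}
At $h=Ry+\sqrt r\,z$ this is the average (\ref{star}), with
$M[x|y]\propto e^{\chi(x,y)-u^2/2s}$. Differentiating (\ref{local}) with respect to $h$
turns (\ref{Phi}) into
\begin{equation}
\av{\Phi f}=\int\!DyDz\ \frac\partial{\partial h}\av f_\star .
\label{response}
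\end{equation}

By (\ref{clt}) and (\ref{local}),
$\E\av{f(x,y)g(\tilde x,y)}_n\to\int\!DyDz\,\av f_\star\av g_\star$ for bounded continuous
$f$ and $g$. So under $\E\av{\cdots}_n$ the triple $(x,\tilde x,y)$ converges in law. In the
limit $y$ and $z$ are standard Gaussians, and $x,\tilde x$ are independent draws from
$\av{\cdots}_\star$. The symmetry between questions gives
$\E\av{P_\bJ(f)}_p=\E\av{f_p}_p$, and so we have proved (\ref{spM}).

The second moments of the triple are bounded, since they are $Q,Q,1$ under
$\E\av{\cdots}_{n-1}$, and the limit law has a density. We may therefore pass to the limit in
averages of an admissible $g$ times a linear function. Let
$\bv=\frac1p\sum_{\nu\le n}\bxi^\nu g_\nu$. By symmetry,
$\E\av{(\bJ-\bfm_n)\cdot\bv}_n=\frac np\E\av{(x-\tilde x)g(x,y)}_n$, and similarly for
$\bB\cdot\bv$ and $\bJ\cdot\bv$. For both $n=p-1$ and $n=p$ this gives the three overlaps
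\begin{equation}
\E\av{\bB\cdot\bv}_n\to\av{yg},\qquad
\E\av{(\bJ-R\bB)\cdot\bv}_n\to\av{ug},\qquad
\E\av{(\bJ-\bfm_n)\cdot\bv}_n\to s\av{\Phi g}.
\label{overlaps}
\end{equation}

\subsection{Evaluation of the Green's Function}

Take $\bxi=\bxi^p$, $\bfm=\bfm_{p-1}$ and $\bv=\frac1p\sum_{\nu<p}\bxi^\nu g_\nu$. For given
$\bJ$, the vector $\bv$ does not depend on $\bxi$. By symmetry and (\ref{rho}),
\begin{equation}
\E\av{A_\bJ(f,g)}_p=\E\av{(\bv\cdot\bxi)f(x,y)}_p
=\E\av{(\bv\cdot\bxi)\Psi}_{p-1}+o(1),\qquad\quad\Psi=f\rho .
\label{linear}
\end{equation}
The term $\epsilon$ of (\ref{rho}) was dropped by the Cauchy--Schwarz inequality, since
$\E\av{(\bv\cdot\bxi)^2}_{p-1}=\E\av{\bv^2}_{p-1}\le c$ by (\ref{norms}).

We regard $\Psi$ as a smooth function of $y$, $h-Ry$ and $x-h$, with partial derivatives
$\partial_0,\partial_1,\partial_2$. These variables are the projections of $\bxi$ on
\[
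\bfe_0=\bB,\qquad\bfe_1=\bfm-R\bB,\qquad\bfe_2=\bJ-\bfm .
\]
For a random sign $\sigma$, the mean of $\sigma\phi(\sigma)$ is $\frac12[\phi(1)-\phi(-1)]$.
This differs from the mean of $\phi'(\sigma)$ by at most $2\sup|\phi''|$. Applied to $\xi_i$,
with $\E_\bxi$ the average over $\bxi$ alone, this gives
\[
\E_\bxi[\xi_i\Psi]=\sum_ae_{ai}\,\E_\bxi[\partial_a\Psi]+O\Big(\sum_ae_{ai}^2\Big).
\]
The errors form a vector of length at most $c\max_{a,i}|e_{ai}|=\epsilon$. With (\ref{clt})
we conclude that
\begin{equation}
\E_\bxi[\bxi\Psi]=c_0\bfe_0+c_1\bfe_1+c_2\bfe_2+\epsilon,
\label{parts}
\end{equation}
where the constant $c_a$ is the mean of $\partial_a\Psi$ in the Gaussian limit.

Averaging $\Psi$ over $x-h$ gives $\av f_\star$, so $c_1$ is given by (\ref{response}). By
Gaussian integration by parts, the means of $y\Psi$ and $u\Psi$ are $c_0$ and $rc_1+sc_2$.
Using (\ref{spM}), we find
\[
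c_0=\av{yf},\qquad c_1=\av{\Phi f},\qquad sc_2=\av{uf}-r\av{\Phi f}.
\]
We insert (\ref{parts}) into (\ref{linear}), drop $\epsilon$ as before, and use
(\ref{overlaps}) with $n=p-1$:
\[
\E\av{A_\bJ(f,g)}_p\to\av{yf}\av{yg}+\av{\Phi f}\big[\av{ug}-s\av{\Phi g}\big]
+\big[\av{uf}-r\av{\Phi f}\big]\av{\Phi g}.
\]
Since $r+s=Q-R^2$, this is (\ref{green}).

\subsection{The Equation for $q$}

Let $\bJ_\perp=\bJ-R\bB$ and $\ba=\bfm_p-R\bB$. The set $\Sigma$ is a sphere of dimension
$N-2$, on which $\bJ_\perp^2=r+s$. The vector field
$\bX=(r+s)\ba-(\ba\cdot\bJ_\perp)\bJ_\perp$ is tangent to it, and has divergence
$-(N-2)\,\ba\cdot\bJ_\perp$ there. For each training set the divergence theorem gives
\begin{equation}
(N-2)\av{\ba\cdot\bJ_\perp}_p=\av{\bX\cdot\nabla\log w}_p .
\label{div}
\end{equation}
By (\ref{RS}) we have $\ba\cdot\bJ_\perp=r+\epsilon$, and hence
$\bX=s\bJ_\perp-(r+s)(\bJ-\bfm_p)+\epsilon$. By (\ref{weight}), (\ref{RS}) and (\ref{norms})
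we have $\frac1p\nabla\log w=\bv_{\chi'}+\|C\|^{1/2}\epsilon$. We divide (\ref{div}) by $p$,
average over training sets, and use (\ref{overlaps}) with $n=p$ and $g=\chi'$:
\begin{equation}
\frac r\alpha=s\av{u\chi'}-(r+s)\,s\av{\Phi\chi'}.
\label{ward}
\end{equation}
It remains to eliminate $\chi'$. Integration by parts over $x$ in (\ref{local}) gives
\[
s\av{\chi'}_\star=\av x_\star-h,\qquad\quad
s\av{u\chi'}_\star=\av{u^2}_\star-(h-Ry)\av u_\star-s .
\]
Put $\gamma=\int\!DyDz\,\partial_h\av x_\star
=\frac1s\int\!DyDz\,[\av{x^2}_\star-\av x_\star^2]$. The first identity and (\ref{response})
give $s\av{\Phi\chi'}=\gamma-1$. The second, after a Gaussian integration by parts over $z$,
gives $s\av{u\chi'}=\av{u^2}-r\gamma-s$. So (\ref{ward}) reads
$r/\alpha=\av{u^2}+r-(2r+s)\gamma$, which is (\ref{spq}).

\subsection{Infinitely Many Constraints}

Equations (\ref{spM})--(\ref{green}) now hold for each ensemble in Assumption 1. By
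(\ref{refine}) and the continuity statement of section \ref{sec:M}, equation (\ref{spM}) has a
solution $M$ for the limit $(P,q)$, for almost all $y$. This $M$ has a density because $P$ has
one. The same statement shows that the laws of the limiting triples $(x,\tilde x,y)$ of section
A.1 converge weakly as $j\to\infty$. The convergence of second moments in (\ref{refine}) makes
$x^2+\tilde x^2+y^2$ uniformly integrable.

By (\ref{Phi}), every average in (\ref{spq}) and (\ref{green}) is the mean of $u^2$, of
$\frac12(x-\tilde x)^2$, or of an admissible function times a linear one. All of them therefore
converge, and part (a) follows.\hfill$\square$

\end{document}
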